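\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage[textwidth=480pt,textheight=630pt]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Vb}{\mathcal{V}^{bank}}
\newcommand{\pre}{\vartriangleleft}
\DeclareMathOperator{\supp}{supp}
\newenvironment{claimproof}[1]{\noindent\emph{Proof of Claim~\ref{#1}.}}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Composition without Consistency: Characterizations of \\ Homogeneous Solutions in Bankruptcy-Type TU-Games via Solidarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study composition up and composition down for a fixed set of players, without assuming consistency with respect to subgroups. The domain is the class of bankruptcy-type TU-games. Solutions are efficient and pay each player between zero and the player's stand-alone worth. Two solidarity axioms require that, when one stand-alone worth rises and the grand coalition worth either stays the same or rises equally, no two other players be affected in opposite directions. For homogeneous solutions satisfying both composition axioms, we prove that these two axioms are jointly equivalent to nullified-game consistency and characterize the family of Moulin (2000). Consistency, a hypothesis of Moulin's theorem, thus becomes a conclusion. With at least three players and equal treatment, only proportional division, constrained equal awards, and constrained equal losses remain. We also characterize the proportional division value by homogeneity, both composition axioms, one solidarity axiom, and differentiability in the grand coalition worth. Without homogeneity, the equivalence fails for three or more players, even under equal treatment.
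\end{abstract}

\newpage
\section{Introduction}

Composition axioms require that dividing an amount in stages give the same payoffs as dividing it at once. The central result about them is due to \citet{moulin2000}. A bankruptcy rule that satisfies composition up, composition down, homogeneity, and \emph{consistency} sorts the agents into priority classes. Within each class of three or more agents, it is the proportional rule, a weighted constrained equal awards rule, or a weighted constrained equal losses rule.

Consistency is a demanding hypothesis in this theorem. It requires every subgroup to divide its share exactly as it would if the other agents were absent, so that the whole rule is determined by its two-agent components. \citet{fknt2025} point out that in many applications the population does not change, and they study composition in cooperative games with transferable utility (TU-games) on a fixed player set. They obtain the proportional division value by adding a normalization axiom, among others, and they treat \emph{nullified-game consistency}, the fixed-population form of consistency, as a separate route to the same value. In this paper, we ask how much of Moulin's classification survives when neither normalization nor consistency is assumed. We work on their bankruptcy-type domain, with solutions that are efficient and pay each player between zero and the player's stand-alone worth.

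We obtain three results. First, the entire classification survives if consistency is replaced by two sign conditions. Suppose that one player's stand-alone worth rises. \emph{Stand-alone solidarity} says that, if the grand coalition worth is unchanged, it cannot be that one of the other players gains while another loses. \emph{Contribution solidarity} says the same when the grand coalition worth rises by the same amount. Neither axiom involves a reduced game or restricts the size of a payoff change. We show that, given homogeneity and both composition axioms, they are jointly equivalent to nullified-game consistency and characterize Moulin's family (Theorem~\ref{thm:main}). No symmetry or continuity is assumed. With at least three players, equal treatment then leaves the three classical solutions (Corollary~\ref{cor:three}).

Second, we show that homogeneity, both composition axioms, stand-alone solidarity, and differentiability in the grand coalition worth characterize the proportional division value (Theorem~\ref{thm:smooth}). This characterization uses no axiom of normalization, self-duality, or equal treatment.

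Finally, for three or more players, we construct a solution that satisfies both composition axioms, both solidarity axioms, and equal treatment, but is not consistent (Theorem~\ref{thm:nonhom}). Homogeneity is therefore needed to derive consistency.

Earlier refinements of Moulin's theorem retain consistency. \citet{thomson2013} gives a shorter proof by determining which two-agent rules have consistent extensions. \citet{chambers2006} drops homogeneity and describes the two-agent rules that satisfy both composition axioms. \citet{schlegel2026} classifies all consistent rules that satisfy both composition axioms, and so removes homogeneity from the theorem. Theorem~\ref{thm:main} weakens the other hypothesis, and Theorem~\ref{thm:nonhom} shows that the two improvements cannot be combined. Since we cannot reduce a problem to pairs of agents, our proof takes a different route. Its key step is that the vector of payoffs and the vector of losses can be rescaled independently of each other. The proof relies on none of these classifications, and it yields Moulin's theorem for a finite population as a special case.

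Fixed-population forms of consistency are studied by \citet{dtt2024} for bankruptcy problems and by \citet{kn2025} for TU-games. \citet{fknt2026} determine the efficient, linear, and symmetric values that satisfy composition axioms; we do not assume linearity. Our solidarity axioms are direction-free versions of others-oriented claims monotonicity and its dual \citep[see][]{thomson2019}. Solidarity under \emph{arbitrary} joint changes in some claims and the resource is known to be essentially equivalent to consistency \citep{chun1999}. Our axioms cover only two kinds of change and are much weaker. For example, the random arrival rule of \citet{oneill1982} satisfies both and is not consistent.\footnote{For each arrival order, an agent's award weakly falls when another claim rises, and weakly rises when that claim and the resource rise equally. Averaging over orders preserves both inequalities.}

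Section~\ref{sec:model} sets out the model, and Section~\ref{sec:composition} states the composition axioms. Section~\ref{sec:solidarity} introduces the solidarity axioms and proves the main result. Section~\ref{sec:smooth} treats the proportional division value, and Section~\ref{sec:homogeneity} examines homogeneity. Section~\ref{sec:conclusion} concludes.

\section{The Model}\label{sec:model}

The player set $N=\{1,\dots,n\}$ is fixed, with $n\ge 2$. A TU-game is a function $v:2^N\to\R$ with $v(\emptyset)=0$, and $v(i)$ abbreviates $v(\{i\})$. The game $v^\alpha$ is obtained from $v$ by resetting the worth of $N$ to $\alpha$. Our domain is the bankruptcy-type class of \citet{fknt2025},
\[
\Vb:=\Big\{v:\ v(i)\ge 0 \text{ for each } i\in N,\quad \sum_{k\in N}v(k)>0,\quad 0\le v(N)\le\sum_{k\in N}v(k)\Big\}.
\]
Throughout, a \emph{solution} is a function $\varphi:\Vb\to\R^N$ such that $\sum_{k\in N}\varphi_k(v)=v(N)$ and $0\le\varphi_i(v)\le v(i)$ for each $v$ and each $i$.\footnote{This is the convention of the bankruptcy literature. \citet{fknt2025} do not build these requirements into their definition.}

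For $z\in\R^N$ and $S\subseteq N$, let $|z|:=\sum_{i\in N}|z_i|$ and $z(S):=\sum_{i\in S}z_i$. The vector $z_S$ agrees with $z$ on $S$ and is zero elsewhere. We write $e_i$ for the $i$th unit vector, $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, and $\Delta:=\{p\in\R^N_+:|p|=1\}$. A vector is \emph{positive} if all of its coordinates are strictly positive.

A \emph{rule} $x$ assigns to each claims vector $c\in\R^N_+$ and each $t\in[0,|c|]$ a vector $x(c,t)$ with $0\le x(c,t)\le c$ and $|x(c,t)|=t$. The \emph{losses} are $y(c,t):=c-x(c,t)$, and the \emph{path} of $c$ is the map $t\mapsto x(c,t)$. A rule induces the solution $\varphi(v)=x\big((v(i))_{i\in N},v(N)\big)$. We use the following rules, each of which can be defined on any set of players of the appropriate size.
\begin{itemize}\itemsep0pt
\item The \emph{proportional rule} is $x(c,t)=tc/|c|$ for $c\ne0$. It induces the proportional division value $P$.
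\item For a positive weight vector $w$, the \emph{weighted constrained equal awards} rule is $x_i(c,t)=\min\{c_i,\lambda w_i\}$, and the \emph{weighted constrained equal losses} rule is $x_i(c,t)=\max\{0,c_i-\lambda w_i\}$. In both cases, $\lambda\ge0$ is chosen so that the payoffs sum to $t$. With equal weights, we denote the induced solutions by $CEA$ and $CEL$.
\item For two players, a \emph{cone rule} is given by a possibly empty collection of ordered pairs $(p,q)$ of distinct points of $\Delta$ whose open segments are pairwise disjoint. If $c=\lambda p+\mu q$ for one of these pairs and $\lambda,\mu>0$, then $x(c,t)=\min\{t,\lambda\}\,p+\max\{0,t-\lambda\}\,q$. For all other $c$, the rule is proportional.
\end{itemize}

A \emph{Moulin rule} is given by an ordered partition $(N_1,\dots,N_m)$ of $N$ and a rule for each class. Class $N_k$ receives $\min\{c(N_k),\max\{0,t-\sum_{l<k}c(N_l)\}\}$ and divides this amount by its own rule. A class of two players uses a cone rule. A class of three or more players uses the proportional rule, a weighted constrained equal awards rule, or a weighted constrained equal losses rule.

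\section{Composition Axioms}\label{sec:composition}

The composition axioms concern a revision of the grand coalition worth after provisional payoffs $z$ have been computed. After an upward revision, $z$ is paid out and the players face the game $U(z,v)$ given by $U(z,v)(S):=v(S)-z(S)$. After a downward revision, $z$ serves as the new vector of claims, and the players face the game $D(z,v)$ given by $D(z,v)(S):=z(S)$ for $S\neq N$ and $D(z,v)(N):=v(N)$.\footnote{For solutions as defined here, the two axioms below are \emph{limited composition up} and \emph{limited composition down} of \citet{fknt2025}.}

\medskip
\noindent\textbf{Composition Up}: For each $v\in\Vb$ and each $\alpha\in[0,v(N)]$ with $\alpha<\sum_{k\in N}v(k)$,
\[
\varphi(v)=\varphi(v^\alpha)+\varphi\big(U(\varphi(v^\alpha),v)\big).
\]

\noindent\textbf{Composition Down}: For each $v\in\Vb$ and each $\alpha\in[v(N),\sum_{k\in N}v(k)]$ with $\alpha>0$,
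\[
\varphi(v)=\varphi\big(D(\varphi(v^\alpha),v)\big).
\]

We combine them with the usual requirement that the scale of a game be irrelevant.

\medskip
\noindent\textbf{Homogeneity}: For each $v\in\Vb$ and each $\lambda>0$, $\varphi(\lambda v)=\lambda\varphi(v)$.
\medskip

When $\alpha=\sum_{k\in N}v(k)$, the vector $\varphi(v^\alpha)$ must be the vector of stand-alone worths. Hence, under \emph{composition down}, $\varphi(v)$ depends only on this vector and on $v(N)$, so $\varphi$ is induced by a rule $x$. In terms of $x$, the three axioms state that, for $0\le s\le t\le|c|$ and $\lambda>0$,
\begin{align}
x(c,t)&=x(c,s)+x(y(c,s),t-s), \tag{U}\\
x(c,s)&=x(x(c,t),s), \tag{D}\\
x(\lambda c,\lambda t)&=\lambda x(c,t). \tag{H}
\end{align}

We record three elementary consequences. First, under either (U) or (D), each path is nondecreasing, so $|x(c,t)-x(c,s)|=|t-s|$. Its velocity $\dot x(c,t)\in\Delta$ therefore exists for almost every $t$, and the path is the integral of its velocity. Second, (U) and (D) together are equivalent to the statement that each piece of a path is a translate of a path:
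\begin{equation}\label{eq:sub}
x\big(x(c,t)-x(c,s),h\big)=x(c,s+h)-x(c,s)\qquad\text{for } 0\le h\le t-s.
\end{equation}
Third, the \emph{dual} rule $x^*(c,t):=c-x(c,|c|-t)$ traverses the same increments in reverse order. It thus satisfies \eqref{eq:sub} and (H) whenever $x$ does. Weighted constrained equal awards and weighted constrained equal losses are dual to each other.

\section{Solidarity Axioms}\label{sec:solidarity}

\subsection{Characterizations}

Suppose that the position of player $i$ improves. The other players are equally uninvolved in this change, so it should not benefit one of them while harming another. We impose this requirement in two situations. In the first, only the outside option of player $i$ improves.

\medskip
\noindent\textbf{Stand-Alone Solidarity}: For each $v,v'\in\Vb$ and each $i\in N$, if $v'(i)>v(i)$ and $v'(S)=v(S)$ for each $S\neq\{i\}$, then for each $j,k\neq i$,
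\[
\big(\varphi_j(v')-\varphi_j(v)\big)\big(\varphi_k(v')-\varphi_k(v)\big)\ge0.
\]

In the second, player $i$ brings the same additional amount to every coalition that contains $i$. Let $u_i(S):=1$ if $i\in S$ and $u_i(S):=0$ otherwise. The familiar \emph{covariance} axiom would keep the other payoffs fixed. We ask only that they not move in opposite directions.

\medskip
\noindent\textbf{Contribution Solidarity}: For each $v\in\Vb$, each $i\in N$, each $\delta>0$, and each $j,k\neq i$,
\[
\big(\varphi_j(v+\delta u_i)-\varphi_j(v)\big)\big(\varphi_k(v+\delta u_i)-\varphi_k(v)\big)\ge0.
\]

For a rule, the first axiom compares $(c,t)$ with $(c+\delta e_i,t)$, and the second compares $(c,t)$ with $(c+\delta e_i,t+\delta)$. A rule satisfies one of them if and only if its dual satisfies the other. Both are vacuous when $n=2$.

We compare these axioms with the projection form of nullified-game consistency \citep{kn2025,fknt2025}. Let $R^S(z,v)(T):=v(N)-z(N\setminus S)$ if $S\subseteq T$, and $R^S(z,v)(T):=v(T\cap S)$ otherwise.

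\medskip
\noindent\textbf{Nullified-Game Consistency}: For each $v\in\Vb$, each $S\subseteq N$ with at least two members and $\sum_{k\in S}v(k)>0$, and each $i\in S$,
\[
\varphi_i(v)=\varphi_i\big(R^S(\varphi(v),v)\big).
\]

For a rule, this says that $z=x(c,t)$ implies $z_S=x(c_S,z(S))$. It is the usual consistency axiom, with absent agents represented by zero claims. Our main result is the following.

\begin{theorem}\label{thm:main}
For a solution $\varphi$ on $\Vb$, the following statements are equivalent.
\begin{enumerate}\itemsep0pt
\item[(i)] $\varphi$ is induced by a Moulin rule.
\item[(ii)] $\varphi$ satisfies \emph{homogeneity}, \emph{composition up}, \emph{composition down}, and \emph{nullified-game consistency}.
\item[(iii)] $\varphi$ satisfies \emph{homogeneity}, \emph{composition up}, \emph{composition down}, \emph{stand-alone solidarity}, and \emph{contribution solidarity}.
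\end{enumerate}
\end{theorem}

The equivalence of (i) and (ii) is the theorem of \citet{moulin2000} in fixed-population form. The new assertion is that (iii) implies them. Its proof studies the relation between payoff vectors and the loss vectors that accompany them. Claims~\ref{cl:compare}--\ref{cl:start} derive continuity and a lattice structure from one solidarity axiom. Claim~\ref{cl:scale} uses both axioms to show that payoffs and losses can be rescaled separately, and Claims~\ref{cl:first} and~\ref{cl:top} draw two consequences. The argument then divides according to whether some positive claims vector has a linear path. If one does and $n\ge3$, the rule is proportional or one of the two weighted rules (Claims~\ref{cl:cea} and~\ref{cl:interior}). If none does, some group has priority over the remaining players (Claim~\ref{cl:priority}). Claim~\ref{cl:two} treats two players, and induction completes the proof.

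A \emph{lattice cone} is a nonempty subset of $\R^N_+$ that is closed under $\wedge$, $\vee$, and multiplication by positive scalars. Lemma~\ref{lem:cone} in Appendix~\ref{app:cone} shows that each lattice cone is convex. It also shows that each topologically closed lattice cone is defined by finitely many linear inequalities, each involving at most two coordinates.

\begin{proof}
(i) $\Rightarrow$ (ii). Each rule allowed within a class clearly satisfies (H). Property \eqref{eq:sub} is immediate for the proportional rule. For weighted constrained equal awards, the increment between parameters $\lambda\le\lambda'$ is $d_i=\min\{\max\{0,c_i-\lambda w_i\},(\lambda'-\lambda)w_i\}$, and for $0\le\mu\le\lambda'-\lambda$,
\[
\min\{d_i,\mu w_i\}=\min\{c_i,(\lambda+\mu)w_i\}-\min\{c_i,\lambda w_i\}.
\]
Weighted constrained equal losses follows by duality. For a cone rule, each piece of a two-segment path moves first in direction $p$ and then in direction $q$, and the paths of $p$ and $q$ are linear. The first three rules are consistent, since the same proportion or parameter $\lambda$ solves the reduced problem, and consistency is vacuous for two players. The path of a Moulin rule concatenates the paths of its classes in a fixed order, so it inherits all of these properties.

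\bigskip
\noindent(ii) $\Rightarrow$ (iii). Let $j,k\neq i$ be distinct. By consistency, the payoffs of $j$ and $k$ before and after either change are two points on the path of $c_{\{j,k\}}$. This path is nondecreasing, so the two payoffs cannot move in opposite directions.

\bigskip
\noindent(iii) $\Rightarrow$ (i). Let $x$ be a rule satisfying (H), (U), (D), and \emph{stand-alone solidarity}. \emph{Contribution solidarity} is not used until after Claim~\ref{cl:start}.

\begin{claim}\label{cl:compare}
Let $c,d\in\R^N_+$ and $0\le t\le\min\{|c|,|d|\}$.
\begin{enumerate}\itemsep0pt
\item[(a)] If $c\le d$ and $c_j=d_j$, then $x_j(c,t)\ge x_j(d,t)$.
\item[(b)] If $c_i\ge d_i$ for each $i\in A$ and $c_i\le d_i$ for each $i\notin A$, then $\sum_{i\in A}x_i(c,t)\ge\sum_{i\in A}x_i(d,t)$.
\item[(c)] $|y(c,t)-y(d,t)|\le|c-d|$.
\end{enumerate}
\end{claim}

\begin{claimproof}{cl:compare}
(a) It suffices to treat $d=c+\delta e_i$ with $i\neq j$. Let $f(t):=x_i(d,t)-x_i(c,t)$. The players other than $i$ receive at most $|c|-c_i$ in total, so $f(|c|)\ge0$. Suppose that $f(t)<0$. Then $f(t')=0$ for some $t'>t$. At $t'$, the changes in the other payoffs sum to zero and no two have opposite signs. Hence $x(d,t')=x(c,t')$, and (D) gives $f(t)=0$, a contradiction. Thus $f\ge0$. The changes in the other payoffs therefore have a nonpositive sum, and by solidarity each is nonpositive.

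(b) By (a), $x_i(c,t)\ge x_i(c\vee d,t)$ for $i\in A$, and $x_i(d,t)\ge x_i(c\vee d,t)$ for $i\notin A$. Since payoffs sum to $t$, the total payoff of $A$ at $c\vee d$ is at most its total at $c$ and at least its total at $d$.

(c) We first show that $y(\cdot,t)$ is order-preserving. Let $c'=c+\delta e_i$. By (a), $y_j(c',s)\ge y_j(c,s)$ for each $j\neq i$ and each $s\le|c|$. If $y_i(c',t)<y_i(c,t)$, then $y_i(c',s)=y_i(c,s)$ for some $s<t$. Applying (a) to $y(c,s)\le y(c',s)$ and using (U), we get $y_i(c',t)\ge y_i(c,t)$, a contradiction. Now, as in \citet{ct1980},
\begin{align*}
|y(c,t)-y(d,t)|&\le|y(c\vee d,t)-y(c,t)|+|y(c\vee d,t)-y(d,t)|\\
&=(|c\vee d|-|c|)+(|c\vee d|-|d|)=|c-d|.
\end{align*}
\end{claimproof}

By (c), $x$ is jointly continuous. For $z,r\in\R^N_+$, write
\[
z\pre r\quad\iff\quad x(z+r,|z|)=z.
\]
Thus $z\pre r$ means that the rule pays $z$ before $r$ when the claims are $z+r$. This relation is closed under limits and under multiplication of both sides by the same positive scalar. It holds trivially if $z=0$ or $r=0$. For $z,r\in\R^N_+$ and $p\in\Delta$, define
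\[
F(z):=\{r':z\pre r'\},\qquad B(r):=\{z':z'\pre r\},\qquad C(p):=\Big\{c\neq0:\lim_{h\downarrow0}\frac{x(c,h)}{h}=p\Big\}.
\]
Call $p\in\Delta$ \emph{straight} if $x(p,t)=tp$ for each $t\in[0,1]$. The straight vectors form a closed set, which is the same for $x$ and $x^*$.

\begin{claim}\label{cl:lattice}
Each $F(z)$ is closed under $\wedge$ and $\vee$. Each nonempty $C(p)$ is a lattice cone.
\end{claim}

\begin{claimproof}{cl:lattice}
By Claim~\ref{cl:compare}(a), for $t\le|c\wedge d|$,
\[
x(c\wedge d,t)\ge x(c,t)\wedge x(d,t)\quad\text{and}\quad x(c\vee d,t)\le x(c,t)\vee x(d,t).
\]
For $r,r'\in F(z)$, take $c=z+r$, $d=z+r'$, and $t=|z|$. Both right-hand sides equal $z$, and both left-hand sides sum to $|z|$, so equality holds. For $c,d\in C(p)$, we have $c\wedge d\neq0$, because both supports contain $\supp p$. Divide the inequalities by $t$ and let $t\downarrow0$. The right-hand sides tend to $p$ and the left-hand sides lie in $\Delta$, so they also tend to $p$. Finally, $C(p)$ is closed under positive scaling by (H).
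\end{claimproof}

\begin{claim}\label{cl:start}
Let $c\in C(p)$. Then $p$ is straight, $\lambda p\pre c$ for each $\lambda\ge0$, and $x(c,t)=tp$ for all sufficiently small $t$.
\end{claim}

\begin{claimproof}{cl:start}
Let $c^h:=x(c,h)/h$, so that $c^h\to p$ as $h\downarrow0$. By (H) and (D), $x(c^h,t)=x(c,th)/h$ for $t\in[0,1]$. Hence $c^h\in C(p)$, and letting $h\downarrow0$ gives $x(p,t)=tp$. So $p$ is straight and $p\in C(p)$.

By Claim~\ref{cl:lattice} and Lemma~\ref{lem:cone}(a), $c+\mu p\in C(p)$ for each $\mu\ge0$. Fix $\lambda>0$. For $t\in[0,\lambda]$, let
\[
d^t:=c+(\lambda-t)p\quad\text{and}\quad g(t):=|y(c+\lambda p,t)-d^t|.
\]
Let $t<\lambda$. By (U) and Claim~\ref{cl:compare}(c), $|y(c+\lambda p,t+h)-y(d^t,h)|\le g(t)$ for small $h>0$. Since $d^t\in C(p)$, we also have $y(d^t,h)=d^{t+h}+o(h)$. Thus $g(t+h)\le g(t)+o(h)$. As $g$ is Lipschitz, it is nonincreasing. Since $g(0)=0$, we get $g(\lambda)=0$, that is, $\lambda p\pre c$.

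Let $K$ be the closure of $C(p)$. The preceding paragraph applies to each element of $C(p)$, so $p/2\pre r$ for each $r\in K$. By Lemma~\ref{lem:cone}(b), $K$ is defined by finitely many linear inequalities $\ell\ge0$. If $\ell(p)=0$, then $\ell(c^h-p/2)=\ell(c^h)\ge0$. If $\ell(p)>0$, then $\ell(c^h-p/2)>0$ for small $h$. Hence, for all small $h$, we have $c^h-p/2\in K$, and so $x(c^h,1/2)=p/2$. This says that $x(c,h/2)=(h/2)p$.
\end{claimproof}

From now on, $x$ also satisfies \emph{contribution solidarity}. Then $x^*$ satisfies the same axioms as $x$, so each claim applies to $x^*$ as well. The relation $\pre$ of $x^*$ is the reverse of that of $x$. In particular, each $B(r)$ is closed under $\wedge$ and $\vee$, and Claim~\ref{cl:compare}(a) for $x^*$ gives
\begin{equation}\label{eq:dualmon}
x_j(c+\delta e_i,t+\delta)\ge x_j(c,t)\qquad\text{for } j\neq i \text{ and } \delta>0.
\end{equation}

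\begin{claim}\label{cl:scale}
Let $\lambda,\mu\ge0$.
\begin{enumerate}\itemsep0pt
\item[(a)] If $p=\dot x(c,s)$ and $q=\dot x(c,t)$ exist, where $0<s<t<|c|$, then $p$ and $q$ are straight and $\lambda p\pre\mu q$.
\item[(b)] If $z\pre r$, then $\lambda z\pre\mu r$.
\end{enumerate}
\end{claim}

\begin{claimproof}{cl:scale}
(a) We may assume that $\lambda>0$. Let $d:=x(c,t)-x(c,s)$. By \eqref{eq:sub}, the path of $d$ has initial velocity $p$ and terminal velocity $q$. By Claim~\ref{cl:start}, $p$ is straight and $\kappa p\pre d$ for each $\kappa>0$. By (U), the path of $\kappa p+d$ ends with a translate of the path of $d$, so its terminal velocity is $q$. Claim~\ref{cl:start} for $x^*$ now shows that $q$ is straight and $\kappa p+d\pre\nu q$ for each $\nu\ge0$. Taking $\nu=\mu\kappa/\lambda$ and multiplying by $\lambda/\kappa$, we obtain $\lambda p+(\lambda/\kappa)d\pre\mu q$. Let $\kappa\to\infty$.

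(b) Let $c:=z+r$. Then
\[
z=\int_0^{|z|}\dot x(c,s)\,ds\quad\text{and}\quad r=\int_{|z|}^{|c|}\dot x(c,t)\,dt.
\]
Fix $s\in(0,|z|)$ at which the velocity exists. By Claim~\ref{cl:lattice}, the set
\[
\{r':\lambda'\dot x(c,s)\pre\mu'r'\text{ for all }\lambda',\mu'\ge0\}
\]
is a closed lattice cone, hence a closed convex cone. By (a), it contains $\dot x(c,t)$ for almost every $t>|z|$, so it contains $r$. Consequently, the set $\{z':\lambda'z'\pre\mu'r\text{ for all }\lambda',\mu'\ge0\}$ contains $\dot x(c,s)$ for almost every $s<|z|$. By Claim~\ref{cl:lattice} for $x^*$, this set is also a closed lattice cone, so it contains $z$.
\end{claimproof}

It follows that all of the sets $F(z)$ and $B(r)$ are closed lattice cones.

\begin{claim}\label{cl:first}
For each $c\neq0$, there is a straight vector $a(c)$ such that $x(c,t)=t\,a(c)$ and $a(c)\pre c-t\,a(c)$ for all sufficiently small $t\ge0$.
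\end{claim}

\begin{claimproof}{cl:first}
Let $p$ and $p'$ be limit points of $\dot x(c,s)$ as $s\downarrow0$ along points of differentiability. By Claim~\ref{cl:scale}(a) and closedness, $p\pre\dot x(c,t)$ at each such point $t$, and hence $p\pre p'$. Symmetrically, $p'\pre p$. Therefore $p=x(p+p',1)=p'$. The velocity thus converges to a vector $a(c)$, and $c\in C(a(c))$. The assertion follows from Claims~\ref{cl:start} and~\ref{cl:scale}(b).
\end{claimproof}

For $r\in\R^N_+$ and positive $r'$, call a nonempty set $A\subsetneq N$ a \emph{top set} of $r/r'$ if $\min_{i\in A}r_i/r'_i>\max_{i\notin A}r_i/r'_i$.

\begin{claim}\label{cl:top}
Let $z,z'\in\Delta$, and let $r,r'$ be positive vectors with $z\pre r$ and $z'\pre r'$. If $A$ is a top set of $r/r'$, then $z(A)\ge z'(A)$.
\end{claim}

\begin{claimproof}{cl:top}
Choose $\kappa>0$ with $r_i>\kappa r'_i$ on $A$ and $r_i<\kappa r'_i$ outside $A$. For small $\varepsilon>0$, the vectors $c=\varepsilon z+r$ and $d=\varepsilon z'+\kappa r'$ satisfy the same inequalities. By Claim~\ref{cl:scale}(b), $x(c,\varepsilon)=\varepsilon z$ and $x(d,\varepsilon)=\varepsilon z'$. Apply Claim~\ref{cl:compare}(b).
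\end{claimproof}

If $p$ is straight, then $F(p)$ and $B(p)$ contain the ray $\R_+p$. When $p$ is positive and $n\ge3$, one further element in either set determines the whole rule.

\begin{claim}\label{cl:cea}
Let $n\ge3$, and let $p$ be positive and straight. If $F(p)\neq\R_+p$, then $x$ is the weighted constrained equal awards rule with weights $p$. If $B(p)\neq\R_+p$, then $x$ is the weighted constrained equal losses rule with weights $p$.
\end{claim}

\begin{claimproof}{cl:cea}
By duality, it suffices to prove the first assertion.

\smallskip
\noindent\textbf{Step 1}: $p$ is an interior point of $F(p)$.

Call $A$ a \emph{cut} if it is a top set of $r/p$ for some $r\in F(p)$. Replacing $r$ by $r+p$, we may take $r$ to be positive. A cut exists because $F(p)\neq\R_+p$. Fix a cut $A$ and such a vector $r$.

We first show that $\{i\}$ is a cut for each $i\in A$. For small $\delta>0$, write $y(p+\delta e_i,1)=\delta\xi^\delta$, where $\xi^\delta\in\Delta$, and let $z^\delta:=p+\delta e_i-\delta\xi^\delta\in\Delta$. By Claim~\ref{cl:scale}(b), $z^\delta\pre\xi^\delta$. For $j\neq i$, \eqref{eq:dualmon} gives $z^\delta_j\ge x_j(p,1-\delta)=(1-\delta)p_j$, that is, $\xi^\delta_j\le p_j$. Let $\delta\downarrow0$ along a sequence for which $\xi^\delta$ converges to some $\xi$. Then $p\pre\xi$. Suppose that $\xi=p$. Then $\xi^\delta$ is eventually positive and $A$ is a top set of $r/\xi^\delta$, so Claim~\ref{cl:top} gives
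\[
p(A)\ge z^\delta(A)=p(A)+\delta\big(1-\xi^\delta(A)\big).
\]
This is impossible, since $\xi^\delta(A)\to p(A)<1$. Hence $\xi\neq p$. As $\xi_j\le p_j$ for each $j\neq i$, we have $\xi_i>p_i$, and $\{i\}$ is a cut.

We next show that $N\setminus\{k\}$ is a cut for each $k\notin A$. This time, write $y(p-\delta e_k,1-2\delta)=\delta\xi^\delta$, and let $z^\delta:=(p-\delta e_k-\delta\xi^\delta)/(1-2\delta)$. Again $z^\delta,\xi^\delta\in\Delta$ and $z^\delta\pre\xi^\delta$. For $j\neq k$, \eqref{eq:dualmon} gives $(1-\delta)p_j\ge p_j-\delta\xi^\delta_j$, that is, $\xi^\delta_j\ge p_j$. Take a limit $\xi$ as before, so that $p\pre\xi$. If $\xi=p$, then Claim~\ref{cl:top} eventually gives
\[
p(A)\ge z^\delta(A)=\frac{p(A)-\delta\xi^\delta(A)}{1-2\delta},
\]
or $\xi^\delta(A)\ge2p(A)$. This is impossible, since $\xi^\delta(A)\to p(A)>0$. Hence $\xi_k<p_k$, and $N\setminus\{k\}$ is a cut.

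Both conclusions hold for every cut $A$. So some singleton $\{i\}$ is a cut. Given $j\neq i$, choose $k\notin\{i,j\}$, which is possible because $n\ge3$. Then $N\setminus\{k\}$ is a cut containing $j$, so $\{j\}$ is a cut. Thus every singleton is a cut.

Let $j\in N$, and let $\{j\}$ be a top set of $r/p$ with $r\in F(p)$. For $\max_{k\neq j}r_k/p_k<\alpha<\beta<r_j/p_j$,
\[
(r\vee\alpha p)\wedge\beta p=\alpha p+(\beta-\alpha)p_je_j\in F(p).
\]
By convexity, there is $\varepsilon>0$ such that $p+\varepsilon e_j\in F(p)$ for each $j$. These $n$ vectors are linearly independent, and $\sum_jp_j(p+\varepsilon e_j)=(1+\varepsilon)p$. Since each coefficient $p_j$ is positive, $p$ is interior to $F(p)$.

\smallskip
\noindent\textbf{Step 2}: $F(p)=\R^N_+$.

Suppose not. By Step 1 and Lemma~\ref{lem:cone}(b), $F(p)$ is a full-dimensional polyhedral cone, and one of its facets is not contained in any coordinate hyperplane. This facet is defined by an inequality $\ell\ge0$ involving at most two coordinates, and $\ell(p)>0$. Let $k$ be a coordinate that $\ell$ does not involve, and let $r$ be in the relative interior of the facet. Then $r$ is positive, and $r\pm\varepsilon e_k\in F(p)$ for small $\varepsilon>0$.

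Let $z\in B(r)\cap\Delta$. The set $\{k\}$ is a top set of both $(r+\varepsilon e_k)/r$ and $r/(r-\varepsilon e_k)$. Hence Claim~\ref{cl:top} gives $p_k\ge z_k\ge p_k$. Thus every element of $B(r)\cap\Delta$ has $k$th coordinate $p_k$. This applies to $q:=a(r)$ and, since $B(r)$ is a lattice cone containing $p$ and $q$, to $(p\vee q)/|p\vee q|$. It follows that $|p\vee q|=1$, so $q=p$. By Claim~\ref{cl:first}, $r-tp\in F(p)$ for small $t>0$. But $\ell(r-tp)=-t\ell(p)<0$, a contradiction.

\smallskip
\noindent\textbf{Step 3}: Identification of the rule.

Let $r\neq0$ and $T:=\supp r$. The vector $r+p_{N\setminus T}$ is positive, so Step 2 gives $x(r+p_{N\setminus T},t)=tp$ for small $t$. By Claim~\ref{cl:compare}(a), $a_j(r)\ge p_j>0$ for each $j\in T$. Hence $\supp a(r)=T$, and $p\wedge\kappa\,a(r)=p_T$ for large $\kappa$. Since $p$ and $a(r)$ belong to $B(r)$, so does $p_T$. By Claim~\ref{cl:scale}(b) and closedness, $\lambda p_T\pre r'$ for each $\lambda\ge0$ and each $r'$ with $\supp r'\subseteq T$.

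Therefore, the path of each claims vector with support $T$ moves in direction $p_T$ until some claim is met in full. By (U), the same applies to the remaining claims, and so on. This is the weighted constrained equal awards rule with weights $p$.
\end{claimproof}

\begin{claim}\label{cl:interior}
If $n\ge3$ and some positive vector is straight, then $x$ is the proportional rule, a weighted constrained equal awards rule, or a weighted constrained equal losses rule.
\end{claim}

\begin{claimproof}{cl:interior}
By Claim~\ref{cl:cea}, we may assume that $F(p)=B(p)=\R_+p$ for each positive straight $p$. Let $p$ be such a vector, and let $c^m\to p$ in $\Delta$. Since $a(c^m)\pre c^m$, each limit point of $a(c^m)$ lies in $B(p)\cap\Delta=\{p\}$. For large $m$, the straight vector $a(c^m)$ is therefore positive. Then $c^m\in F(a(c^m))=\R_+a(c^m)$, so $c^m$ is straight. Hence the positive straight vectors form a nonempty, open, and closed subset of the relative interior of $\Delta$, which is connected. By continuity, every vector in $\Delta$ is straight, and by (H) the rule is proportional.
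\end{claimproof}

\begin{claim}\label{cl:priority}
If no positive vector is straight, then there is a nonempty $S\subsetneq N$ such that $c_S\pre c_{N\setminus S}$ for each $c\in\R^N_+$.
\end{claim}

\begin{claimproof}{cl:priority}
We first show that
\begin{equation}\label{eq:support}
c\text{ is positive},\ \ z\in\Delta,\ \ z\pre c\quad\Longrightarrow\quad\supp z\subseteq\supp a(c).
\end{equation}
The set $A:=N\setminus\supp a(c)$ is nonempty, because $a(c)$ is straight. For small $t>0$, the vector $c-t\,a(c)$ is positive, $A$ is a top set of $(c-t\,a(c))/c$, and $a(c)\pre c-t\,a(c)$. Claim~\ref{cl:top} gives $0\ge z(A)$, which proves \eqref{eq:support}.

Choose a positive vector $\bar c$ for which $S:=\supp a(\bar c)$ has as many members as possible. Let $p:=a(\bar c)$ and $w:=\bar c_{N\setminus S}$. For small $\lambda>0$, we have $p+\lambda w=p\vee\lambda\bar c\in F(p)$. Suppose that
\[
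\lambda^*:=\sup\{\lambda>0:p+\lambda w\in F(p)\}
\]
is finite. Then $d:=p+\lambda^*w$ is positive and $p\pre d$. By \eqref{eq:support} and the choice of $\bar c$, we have $\supp a(d)=S$. Since $p/2\pre d/2$ and $p$ is straight, (D) shows that the path of $(p+d)/2$ starts in direction $p$. Moreover, $(p+d)/2\le d$, with equality on $S$. By Claim~\ref{cl:compare}(a), $a_j(d)\le p_j$ for each $j\in S$, and hence $a(d)=p$. By Claim~\ref{cl:first}, for small $t>0$,
\[
d-tp=(1-t)\Big(p+\frac{\lambda^*}{1-t}\,w\Big)\in F(p).
\]
This contradicts the definition of $\lambda^*$. Thus $\lambda^*=\infty$, and since $F(p)$ is a closed cone, $p\pre w$.

Now let $c\in\R^N_+$, and choose $\lambda$ with $c_S\le\lambda p$ and $c_{N\setminus S}\le\lambda w$. We have $\lambda p\pre\lambda w$. By Claim~\ref{cl:compare}(a), lowering the claims of $N\setminus S$ from $\lambda w$ to $c_{N\setminus S}$ does not lower any payoff in $S$. These payoffs already exhaust the amount $\lambda$, so $\lambda p\pre c_{N\setminus S}$. The same argument for $x^*$, lowering the claims of $S$ from $\lambda p$ to $c_S$, gives $c_S\pre c_{N\setminus S}$.
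\end{claimproof}

\begin{claim}\label{cl:two}
If $n=2$, then $x$ is a cone rule.
\end{claim}

\begin{claimproof}{cl:two}
Suppose that $c\in\Delta$ is not straight. It is the average of the velocities along its path, all of which are straight. Hence there are $s<t$ such that $p=\dot x(c,s)$ and $q=\dot x(c,t)$ lie strictly on opposite sides of $c$ in the segment $\Delta$. By Claim~\ref{cl:scale}(a), (U), and (D), for all $\lambda,\mu>0$ the path of $\lambda p+\mu q$ runs linearly to $\lambda p$ and then moves in direction $q$. The open segment between $p$ and $q$ is therefore the component of the set of non-straight vectors that contains $c$. These components, with their orientations, define the required cone rule.
\end{claimproof}

We conclude by induction on the number of players. A one-player rule is trivial, and Claim~\ref{cl:two} covers two players. Let $n\ge3$. If some positive vector is straight, Claim~\ref{cl:interior} shows that $x$ is a Moulin rule with one class. Otherwise, Claim~\ref{cl:priority}, (D), and (U) give
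\[
x(c,t)=\begin{cases}x(c_S,t)&\text{if }t\le c(S),\\ c_S+x(c_{N\setminus S},t-c(S))&\text{if }t\ge c(S).\end{cases}
\]
The restrictions of $x$ to claims vectors supported in $S$ and in $N\setminus S$ are rules for fewer players that satisfy the same five axioms. By the induction hypothesis, both are Moulin rules, and hence so is $x$.
\end{proof}

To obtain the symmetric case, we add the standard fairness axiom.

\medskip
\noindent\textbf{Equal Treatment}: For each $v\in\Vb$ and each $i,j\in N$, if $v(S\cup\{i\})=v(S\cup\{j\})$ for each $S\subseteq N\setminus\{i,j\}$, then $\varphi_i(v)=\varphi_j(v)$.

\begin{corollary}\label{cor:three}
Let $n\ge3$. A solution $\varphi$ on $\Vb$ satisfies \emph{equal treatment}, \emph{homogeneity}, \emph{composition up}, \emph{composition down}, \emph{stand-alone solidarity}, and \emph{contribution solidarity} if and only if $\varphi\in\{P,CEA,CEL\}$.
\end{corollary}

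\begin{proof}
$(\Leftarrow)$ The three solutions satisfy \emph{equal treatment} and are induced by Moulin rules.

\noindent$(\Rightarrow)$ By Theorem~\ref{thm:main}, $\varphi$ is induced by a Moulin rule. In the game in which each nonempty coalition has worth $1$, each player receives $1/n$. Hence there is only one class, and the weights, if any, are equal.
\end{proof}

\subsection{Independence of the Axioms}\label{sec:independence}

Let $n\ge3$. Each of the five axioms in Theorem~\ref{thm:main}(iii) is needed, even under \emph{equal treatment}. \emph{Homogeneity} is the subject of Section~\ref{sec:homogeneity}. Each example below satisfies \emph{equal treatment} and differs from $P$, $CEA$, and $CEL$, so it is not induced by a Moulin rule.

Consider first \emph{contribution solidarity}. Call player $i$ \emph{dominant} if $c_i>c(N\setminus\{i\})$. If no player is dominant, divide proportionally. If $i$ is dominant, let the other players divide $\min\{t/2,c(N\setminus\{i\})\}$ proportionally, and give the rest to $i$. At $c=(4,1,1,0,\dots,0)$ and $t=2$, this rule selects $(1,\frac12,\frac12,0,\dots,0)$. It satisfies (H). When $i$ is dominant, the path first runs linearly to a vector with no dominant player and then moves in direction $e_i$, and \eqref{eq:sub} follows as for a cone rule. A dominant player $j$ receives $\max\{t/2,\,t-c(N\setminus\{j\})\}$. A non-dominant player $j$ with $c_j>0$ receives
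\[
c_j\min\Big\{1,\ \max\Big\{\frac{t}{|c|},\ \frac{t}{2(|c|-\max_kc_k)}\Big\}\Big\}.
\]
Both expressions are nonincreasing in the other claims, and they agree when $c_j=c(N\setminus\{j\})$. Hence \emph{stand-alone solidarity} holds. The dual of this rule shows that \emph{stand-alone solidarity} is needed as well.

For \emph{composition up}, take the equal-sacrifice rule $x_i(c,t)=c_i/(1+\lambda c_i)$ with $\lambda\ge0$ determined by $t>0$ \citep{young1988,moulin2000}. It satisfies (H) and (D) and is consistent. It also satisfies both solidarity axioms, because the proof of (ii) $\Rightarrow$ (iii) uses only consistency and nondecreasing paths. Its dual shows that \emph{composition down} is needed.

\section{A Differentiability Axiom}\label{sec:smooth}

The paths of $CEA$ and $CEL$ have kinks, at which the players' marginal shares change abruptly. So do the paths of the first example in Section~\ref{sec:independence}. The next axiom excludes such changes.

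\medskip
\noindent\textbf{Grand-Coalition Differentiability}: For each $v\in\Vb$, the map $\alpha\mapsto\varphi(v^\alpha)$ is differentiable on the open interval $(0,\sum_{k\in N}v(k))$.
\medskip

With this axiom, a single solidarity axiom suffices to identify the proportional division value.

\begin{theorem}\label{thm:smooth}
A solution $\varphi$ on $\Vb$ satisfies \emph{homogeneity}, \emph{composition up}, \emph{composition down}, \emph{stand-alone solidarity}, and \emph{grand-coalition differentiability} if and only if $\varphi=P$.
\end{theorem}

\begin{proof}
$(\Leftarrow)$ The value $P$ is linear in the grand coalition worth, and Theorem~\ref{thm:main} gives the other axioms.

\noindent$(\Rightarrow)$ Let $x$ be the rule that induces $\varphi$. Claim~\ref{cl:start} applies, since its proof does not use \emph{contribution solidarity}. Let $0<s<|c|$ and $p:=\dot x(c,s)$. By (U), $y(c,s)\in C(p)$, so the path of $c$ is affine with velocity $p$ on some interval $[s,t]$ with $t>s$. Take $t$ maximal. If $t<|c|$, differentiability gives $\dot x(c,t)=p$, and the same argument at $t$ extends the interval. Hence $t=|c|$. Letting $s\downarrow0$ shows that the whole path is affine, so $x(c,t)=tc/|c|$ for each $t$.
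\end{proof}

By duality, \emph{contribution solidarity} can replace \emph{stand-alone solidarity} in Theorem~\ref{thm:smooth}.

For $n\ge3$, the five axioms are independent. The solution $CEA$ violates only differentiability. The equal-sacrifice rule of Section~\ref{sec:independence} and its dual each violate only one composition axiom. The solution constructed in Section~\ref{sec:homogeneity} violates only \emph{homogeneity}.

To see that solidarity is needed, let $\gamma(s):=(s,s^2,s^3,0,\dots,0)$. Suppose that $c=\kappa(\gamma(\beta)-\gamma(\alpha))$ with $\kappa>0$ and $0\le\alpha<\beta$. Then $c_2/c_1=\alpha+\beta$ and $c_3/c_1=(\alpha+\beta)^2-\alpha\beta$, so $c$ determines $\alpha$, $\beta$, and $\kappa$. Let the path of $c$ trace the arc $\kappa(\gamma(s)-\gamma(\alpha))$, $s\in[\alpha,\beta]$, and divide proportionally for all other claims vectors. This rule satisfies (H) and \eqref{eq:sub}, and its paths are differentiable, but some of them are curved.

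\section{The Role of Homogeneity}\label{sec:homogeneity}

\citet{schlegel2026} shows that, under consistency, the composition axioms admit a complete classification without \emph{homogeneity}. One might hope to derive consistency from solidarity in that setting too. This is impossible. Our example applies the equation $e^{x_i}-1=\lambda(e^{c_i}-1)$, which defines one of Schlegel's log-exponential rules, after a piecewise linear change of variables.

\begin{theorem}\label{thm:nonhom}
For each $n\ge3$, there is a solution on $\Vb$ that satisfies \emph{equal treatment}, \emph{composition up}, \emph{composition down}, \emph{stand-alone solidarity}, \emph{contribution solidarity}, and \emph{grand-coalition differentiability}, but violates \emph{nullified-game consistency}.
\end{theorem}

\begin{proof}
Let $\chi_c(s):=\sum_{k\in N}\min\{s,c_k\}$ and $m_i(c):=\chi_c(c_i)$. The map $m$ is injective. Indeed, $m(c)$ ranks the players exactly as $c$ does, and if $c_1\ge\dots\ge c_n$, then $m_i(c)=ic_i+\sum_{k>i}c_k$ is a triangular system. This formula also shows that $m$ is additive on vectors that admit a common weak ranking.

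For $\lambda\in[0,1]$, let $G_\lambda(b):=\log(1+\lambda(e^b-1))$, so that $G'_\lambda(b)=\lambda e^b/(1-\lambda+\lambda e^b)\in[0,1]$. For $c\neq0$, define
\[
x_i(c,t):=\int_0^{c_i}G'_\lambda(\chi_c(s))\,ds,\qquad\text{where }\lambda:=\frac{e^t-1}{e^{|c|}-1}.
\]
Write $z=x(c,t)$ and $r=c-z$. Then $0\le z\le c$, and both $z$ and $r$ are weakly ranked as $c$ is. Since $\chi_c'(s)$ is almost everywhere the number of claims exceeding $s$,
\[
m_i(z)=\sum_{k\in N}\int_0^{\min\{c_i,c_k\}}G'_\lambda(\chi_c(s))\,ds=\int_0^{c_i}G'_\lambda(\chi_c(s))\chi'_c(s)\,ds=G_\lambda(m_i(c)).
\]
For a player with the largest claim, this gives $|z|=G_\lambda(|c|)=t$. So $x$ is a rule. The induced solution clearly satisfies \emph{equal treatment} and \emph{grand-coalition differentiability}.

Since $m(r)=m(c)-m(z)$, for each $i\in N$,
\[
e^{m_i(z)}-1=\lambda\big(e^{m_i(c)}-1\big)\quad\text{and}\quad1-e^{-m_i(r)}=(1-\lambda)\big(1-e^{-m_i(c)}\big).
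\]
By the first equation and the injectivity of $m$, applying the rule to $z$ with parameter $\lambda'$ gives the same payoffs as applying it to $c$ with parameter $\lambda\lambda'$. This proves (D). By the second equation, applying the rule to $r$ with parameter $\lambda'$ gives the same losses as applying it to $c$ with parameter $1-(1-\lambda)(1-\lambda')$. This proves (U).

We turn to solidarity. For $0<t<|c|$, the integrand $G'_\lambda(\chi_c(s))$ equals $Q/(1+Q)$, where
\[
Q:=e^{\chi_c(s)}\cdot\frac{e^t-1}{e^{|c|}-e^t}.
\]
Raising $c_i$ by $\delta$ multiplies the first factor by a number in $[1,e^\delta]$. If $t$ is unchanged, the second factor is multiplied by at most $e^{-\delta}$, so each other payoff weakly falls. If $t$ also rises by $\delta$, the second factor rises, so each other payoff weakly rises. The cases $t=0$ and $t=|c|$ follow by continuity. Hence both solidarity axioms hold.

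Finally, for $c_2>0$,
\[
\lim_{t\downarrow0}\frac{x_1(c,t)}{x_2(c,t)}=\frac{\int_0^{c_1}e^{\chi_c(s)}\,ds}{\int_0^{c_2}e^{\chi_c(s)}\,ds}.
\]
At $c=(2,1,0,\dots,0)$, this limit is $1+\frac{2e^2}{e+1}<5$. At $c=(2,1,2,0,\dots,0)$, it is $1+\frac{3e^3(e^2-1)}{2(e^3-1)}>11$. \emph{Nullified-game consistency} with $S=\{1,2\}$ would make the two limits equal.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On the bankruptcy-type domain, composition and nullified-game consistency are more closely linked than their definitions suggest. For a homogeneous solution that satisfies both composition axioms, two sign conditions on payoff changes imply exact consistency, and with it Moulin's classification. With three or more players, neither sign condition can be omitted, and homogeneity cannot be omitted either.

We have not classified the larger families to which our examples belong. These are the homogeneous solutions that satisfy both composition axioms and at most one solidarity axiom, and the non-homogeneous solutions that satisfy both composition axioms and both solidarity axioms. Nor do our results cover games whose grand coalition worth exceeds the sum of the stand-alone worths.

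\appendix
\section{Lattice Cones}\label{app:cone}

The second part of the following lemma rests on the known fact that a sublattice of a finite product of lattices is determined by its two-coordinate projections \citep[see][]{topkis1976}. We give a direct proof.

\begin{lemma}\label{lem:cone}
Let $K\subseteq\R^N_+$ be a lattice cone.
\begin{enumerate}\itemsep0pt
\item[(a)] $K$ is closed under addition, and hence convex.
\item[(b)] If $K$ is topologically closed, it is the solution set in $\R^N$ of finitely many homogeneous linear inequalities, each involving at most two coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $c,d\in K$. For $\theta\in(0,1)$, the vector $b^\theta:=(c/\theta)\wedge(d/(1-\theta))$ belongs to $K$. A minimum is at most a weighted average, so $b^\theta\le c+d$. If $c_i,d_i>0$, equality holds in coordinate $i$ at $\theta_i:=c_i/(c_i+d_i)$. If $c_id_i=0$, then $(c\vee d)_i=c_i+d_i$. Hence $c+d$ is the coordinatewise maximum of $c$, $d$, and the finitely many vectors $b^{\theta_i}$.

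(b) For $i,j\in N$, possibly equal, let $K_{ij}$ be the closure of $\{(c_i,c_j):c\in K\}$. By (a), this is a closed convex cone in the plane, so it is an intersection of finitely many half-planes through the origin. It suffices to show that $z\in K$ whenever $(z_i,z_j)\in K_{ij}$ for all $i,j$. Given $\varepsilon>0$, choose $c^{ij}\in K$ whose $i$th and $j$th coordinates are within $\varepsilon$ of $z_i$ and $z_j$. Let
\[
c:=\bigvee_{i\in N}\bigwedge_{j\in N}c^{ij}\in K.
\]
For each $k$, the term $i=k$ gives $c_k\ge z_k-\varepsilon$, and taking $j=k$ in each inner minimum gives $c_k\le z_k+\varepsilon$. Since $K$ is closed, $z\in K$.
\end{proof}

\end{document}
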